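\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Reversal by Interpolation: An Elementary Proof of the\\
Path-Space Wasserstein Bound for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based diffusion models generate samples by approximately reversing a noising process. Hagemann, Mildenberger, Ruthotto, Steidl and Yang bounded the Wasserstein distance between the path measures of the exact and the learned reversal in terms of the score error and the initialization error. Their proof rests on the time reversal theory of diffusions. We prove their theorem, including the reversal it needs, without It\^o's formula, martingales or partial differential equations. The reversal follows from one Gaussian covariance and the fundamental theorem of calculus, and a single pathwise Gronwall estimate then gives the bound. The argument improves the constants, needs no density for the data, and applies unchanged in infinite dimensions.
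\end{abstract}

\section{Introduction}

A score-based diffusion model \cite{Song} turns data into Gaussian noise by a forward stochastic differential equation (SDE). Read backwards in time, the forward process solves a second SDE, whose drift involves the score. A sampler replaces this score by a learned function and the initial law by a Gaussian, and one wants to know how much these two changes affect the output.

Hagemann, Mildenberger, Ruthotto, Steidl and Yang \cite{HMRSY} studied this question for spectral discretizations of a model on a Hilbert space. Their main theorem \cite[Theorem~3.6]{HMRSY} bounds the Wasserstein-2 distance on path space, with constants that depend only on the time horizon, the noise schedule and the Lipschitz constants of the learned score. It is the basis of their analysis of multilevel training.

The difficulty lies in the time reversal. The proof in \cite{HMRSY} establishes regularity of the marginal densities, applies the theorem of Haussmann and Pardoux \cite{HP}, passes from a martingale problem to a weak solution, and obtains uniqueness in law from the Yamada--Watanabe theorem. It then introduces an intermediate process and makes two Gronwall estimates, each requiring an a priori moment bound.

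\paragraph{Contributions and main results}
We give a short, self-contained proof of the theorem. What has to be shown is that the forward noise plus the integrated score has the law of the forward noise and is independent of the terminal state. To see this, we replace the score, up to a moving time $r$, by the Gaussian regression target of denoising score matching. The quantity added at time $r$ has conditional mean zero given the entire modified path, so the law does not change with $r$. When $r$ reaches the terminal time, only Gaussian variables are left; see Theorem~\ref{thm:reverse}.

The Wasserstein bound follows in Theorem~\ref{thm:main}, with smaller constants than in \cite{HMRSY}. The data need not have a density, the covariance need not be injective, and the dimension may be infinite. Apart from basic measure theory, we use only these facts: uncorrelated jointly Gaussian families are independent, characteristic functions determine laws, Lipschitz integral equations are solved by Picard iteration, and Gronwall's inequality.

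\paragraph{Related work}
The reversal formula is classical \cite{Anderson,Follmer,HP,Pardoux}. Recent accounts include a martingale-based sketch \cite{Strasman} and a derivation by nonstandard analysis \cite{Krishnan}. The work closest to \cite{HMRSY} is that of Pidstrigach, Marzouk, Reich and Wang \cite{PMRW}, from whom we take the definition of the infinite-dimensional score as a conditional expectation. They prove the reversal on a Hilbert space from the finite-dimensional theorem by martingale convergence, and derive a dimension-independent Wasserstein bound. Coupling two equations through a common noise and applying Gronwall's inequality is standard, and we claim no novelty for it. The simple analysis of Beyler and Bach \cite{BB}, for example, uses this coupling and quotes the reversal.

The shortest earlier route to the reversal that we know goes through stochastic localization, as explained by Montanari \cite{Montanari}. One rescales and inverts time to obtain a signal observed in Brownian noise, applies the innovation theorem of filtering \cite[Section~7.4]{LS}, and transforms back. The innovation theorem in turn is usually proved by It\^o's formula, or by verifying a martingale property, identifying a quadratic variation and invoking L\'evy's characterization. We share with this route the idea of replacing a drift by its conditional expectation, but justify the replacement by an ordinary derivative, in the original time variable.

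Two further ingredients have predecessors. Our Gaussian process $G^T$ is a weighted version of the process $\beta_t-\int_0^t\beta_s\,s^{-1}\dd s$, for a Brownian motion $\beta$, studied by Jeulin and Yor \cite{JY}. Lemma~\ref{lem:interp} is the zero-velocity case of the continuity equation for stochastic interpolants \cite{AV}, read on path space, and we use it in the manner of Lindeberg's replacement method \cite{Lindeberg}. Our contribution is the proof obtained by combining them, which to our knowledge has not appeared before.

\medskip
Section~\ref{sec:finite} writes the finite-dimensional score as a conditional expectation. Section~\ref{sec:hilbert} proves the reversal and the Wasserstein bound, and deduces the multilevel estimate of \cite{HMRSY}. Section~\ref{sec:discussion} discusses the scope of the method.

\section{Finite-dimensional Diffusion Models and Their Score}\label{sec:finite}

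Fix $T>0$ and a schedule $\alpha\in\mathcal C^1([0,T];\R_{>0})$. Let $W^Q$ be a Brownian motion in $\R^d$ with positive definite covariance $Q$, independent of the data $X_0$. The forward SDE is
\begin{equation}\label{eq:forward}
X_t=X_0-\frac12\int_0^t\alpha_sX_s\dd s+N_t,
\qquad N_t\coloneqq\int_0^t\sqrt{\alpha_s}\dd W^Q_s .
\end{equation}
All integrals against noise in this paper have deterministic $\mathcal C^1$ integrands, so they are pathwise Riemann--Stieltjes integrals. With $a_t\coloneqq\exp(\frac12\int_0^t\alpha_s\dd s)$, equation \eqref{eq:forward} amounts to $(a(X-N))'=-a'N$. Integration by parts gives its unique solution,
\begin{equation}\label{eq:solution}
a_tX_t=X_0+B_t,\qquad B_t\coloneqq\int_0^ta_s\dd N_s .
\end{equation}

The regression target of denoising score matching \cite{Vincent}, multiplied by the schedule, is
\begin{equation}\label{eq:U}
U_r\coloneqq-\frac{\alpha_r}{1-a_r^{-2}}\,\bigl(X_r-a_r^{-1}X_0\bigr)
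=-\frac{\alpha_ra_r}{a_r^2-1}\,B_r,\qquad r\in(0,T].
\end{equation}
Let $\gamma_r$ be the density of $a_r^{-1}B_r\sim\mathcal N(0,(1-a_r^{-2})Q)$. Then $X_r$ has the positive density $p_r(x)=\E[\gamma_r(x-a_r^{-1}X_0)]$. The function $Q\nabla\gamma_r(y)=-(1-a_r^{-2})^{-1}y\,\gamma_r(y)$ is bounded, so we may differentiate under the expectation. By Bayes' rule,
\begin{equation}\label{eq:tweedie}
\alpha_rQ\nabla\log p_r(x)
=-\frac{\alpha_r}{1-a_r^{-2}}\,
\frac{\E\bigl[(x-a_r^{-1}X_0)\,\gamma_r(x-a_r^{-1}X_0)\bigr]}{\E\bigl[\gamma_r(x-a_r^{-1}X_0)\bigr]}
=\E[U_r\mid X_r=x].
\end{equation}
This is Tweedie's formula \cite{Robbins}. It is the only property of the score that we need.

\section{Diffusion Models on Hilbert Spaces}\label{sec:hilbert}

From now on, $H$ is a real separable Hilbert space of any dimension and $Q$ is a self-adjoint, positive semidefinite trace class operator on $H$. The $Q$-Wiener process $W^Q$ is independent of the $H$-valued data $X_0$. We write $Z\sim Z'$ for equality in law.

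\subsection{Forward Process and Discretization}

Formulas \eqref{eq:forward}--\eqref{eq:U} carry over to $H$ unchanged. The pair $(N,B)$ is a centered Gaussian process, and independence of the increments of $W^Q$ gives
\begin{equation}\label{eq:cov}
\Cov(N_t,B_r)=\Bigl(\int_0^{t\wedge r}\alpha_sa_s\dd s\Bigr)Q,
\qquad
\Cov(B_s,B_r)=(a_s^2-1)\,Q\quad(s\le r).
\end{equation}
In particular $\E\|U_r\|^2=\alpha_r^2a_r^2\tr(Q)/(a_r^2-1)=O(1/r)$, so
\begin{equation}\label{eq:integrable}
\int_0^T\bigl(\E\|U_r\|^2\bigr)^{1/2}\dd r<\infty .
\end{equation}
Following \cite{PMRW}, we define the \emph{score}, indexed by reverse time, as a Borel map $f\colon[0,T)\times H\to H$ such that
\begin{equation}\label{eq:score}
S_r\coloneqq f(T-r,X_r)=\E[U_r\mid X_r]\quad\text{a.s., for almost every }r\in(0,T].
\end{equation}
Such a map is obtained by conditioning $U$, on the space $(0,T]\times\Omega$, on the variable $(r,\omega)\mapsto(r,X_r(\omega))$. By Jensen's inequality, $S$ also satisfies \eqref{eq:integrable}.

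Let $(e_k)$ be an orthonormal eigenbasis of $Q$, let $P^n$ be the orthogonal projection onto $H_n\coloneqq\operatorname{span}\{e_1,\dots,e_n\}$, and put $Q_n\coloneqq P^nQ$. The discretized process $X^n\coloneqq P^nX$ solves \eqref{eq:forward} with $(H,Q,X_0)$ replaced by $(H_n,Q_n,P^nX_0)$. We denote its score by $f^n$. If $Q$ is injective and $p^n_r$ is the density of $X^n_r$ on $H_n\cong\R^n$, then by \eqref{eq:tweedie} we may take
\[
f^n(t,\cdot)=\alpha_{T-t}\,Q_n\nabla\log p^n_{T-t},
\]
which is the discretized score of \cite{HMRSY}. The index $n=\infty$ refers to the undiscretized objects.

\subsection{Reverse Process}

We begin with the observation that a random path keeps its law when it is deformed with a velocity of conditional mean zero.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $\zeta$ be a random variable, $V$ a continuous process and $v$ a measurable process on $[0,T]$, all $H$-valued, with $\E\int_0^T\|v_r\|\dd r<\infty$. For $r\in[0,T]$, define the path
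\[
V^r_t\coloneqq V_t+\int_0^{t\wedge r}v_s\dd s,\qquad t\in[0,T].
\]
If $\E[v_r\mid\zeta,V^r]=0$ for almost every $r$, then $(\zeta,V^T)\sim(\zeta,V)$.
\end{lemma}

\begin{proof}
Fix $t_1,\dots,t_k\in[0,T]$ and $h_0,\dots,h_k\in H$. The function $\ell(r)\coloneqq\langle h_0,\zeta\rangle+\sum_{j=1}^k\langle h_j,V^r_{t_j}\rangle$ is almost surely absolutely continuous, with derivative $\langle h(r),v_r\rangle$, where $h(r)\coloneqq\sum_{j:\,t_j>r}h_j$. By the fundamental theorem of calculus and Fubini's theorem,
\[
\E e^{\ii\ell(T)}-\E e^{\ii\ell(0)}
=\ii\int_0^T\E\bigl[e^{\ii\ell(r)}\langle h(r),v_r\rangle\bigr]\dd r=0,
\]
because $\ell(r)$ is a function of $(\zeta,V^r)$. Hence the finite-dimensional distributions agree.
\end{proof}

\begin{theorem}[Reverse noise]\label{thm:reverse}
The process $M_t\coloneqq N_t+\int_0^tS_s\dd s$, $t\in[0,T]$, has the law of $N$ and is independent of $X_T$.
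\end{theorem}

\begin{proof}
1. For $r\in(0,T]$, consider the path
\[
G^r_t\coloneqq N_t+\int_0^{t\wedge r}U_s\dd s,\qquad t\in[0,T].
\]
By \eqref{eq:U} and \eqref{eq:integrable}, the pair $(G^r,B_r)$ is jointly Gaussian and independent of $X_0$. By \eqref{eq:cov}, for every $t$,
\[
\Cov(G^r_t,B_r)
=\int_0^{t\wedge r}\Bigl(\alpha_sa_s-\frac{\alpha_sa_s}{a_s^2-1}\,(a_s^2-1)\Bigr)\dd s\;Q=0 .
\]
So $G^r$, $B_r$ and $X_0$ are mutually independent. Since $X_r$ and $U_r$ are functions of $(X_0,B_r)$,
\begin{equation}\label{eq:indep}
G^r\text{ is independent of }(X_r,U_r).
\end{equation}

2. In particular, $\E[U_r\mid G^r]=\E U_r=0$. Lemma~\ref{lem:interp} with $\zeta=0$, $V=N$ and $v=U$ gives $G^T\sim N$.

3. Now take $\zeta=X_T$, $V=M$ and $v=U-S$, so that
\[
V^r_t=G^r_t+\int_{t\wedge r}^tf(T-s,X_s)\dd s .
\]
After time $r$, the paths $G^r$ and $N$ have the same increments. Thus \eqref{eq:solution} gives $a_sX_s=a_rX_r+\int_r^sa_u\dd G^r_u$ for $s\ge r$, and $(X_T,V^r)$ is a measurable function of $(X_r,G^r)$. By \eqref{eq:indep} and \eqref{eq:score}, for almost every $r$,
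\[
\E[U_r-S_r\mid X_r,G^r]=\E[U_r\mid X_r]-S_r=0 .
\]
By the tower property, Lemma~\ref{lem:interp} applies and gives $(X_T,M)\sim(X_T,G^T)$. The claim follows from Step~2 and from \eqref{eq:indep} with $r=T$.
\end{proof}

Put $Y_t\coloneqq X_{T-t}$ and $\hat N_t\coloneqq M_{T-t}-M_T$. Subtracting \eqref{eq:forward} at time $T$ from \eqref{eq:forward} at time $T-t$ gives the reverse equation
\begin{equation}\label{eq:reverse}
Y_t=X_T+\int_0^t\Bigl(\frac12\alpha_{T-s}Y_s+f(s,Y_s)\Bigr)\dd s+\hat N_t,\qquad t\in[0,T].
\end{equation}
By Theorem~\ref{thm:reverse}, $\hat N$ is independent of $X_T$ and is centered Gaussian with $\Cov(\hat N_s,\hat N_t)=(\int_0^{s\wedge t}\alpha_{T-u}\dd u)\,Q$. In other words, it has the law of $\int_0^{\cdot}\sqrt{\alpha_{T-s}}\dd\hat W^Q_s$ for a $Q$-Wiener process $\hat W^Q$.

The sampler at level $n$ uses a learned score $\tilde f^n$ and solves
\begin{equation}\label{eq:learned}
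\mathrm d\widetilde Y^n_t=\Bigl(\frac12\alpha_{T-t}\widetilde Y^n_t+\tilde f^n(t,\widetilde Y^n_t)\Bigr)\dd t
+\sqrt{\alpha_{T-t}}\dd\hat W^{Q_n}_t,\qquad\widetilde Y^n_0\sim\mathcal N(0,Q_n),
\end{equation}
with $\widetilde Y^n_0$ independent of the noise. We compare it with $Y^n_t\coloneqq X^n_{T-t}$ on an interval $[0,t_0]$. Write $\PP_{Y^n}$ and $\PP_{\widetilde Y^n}$ for the laws on $\mathcal C([0,t_0],H)$ with the uniform norm. On this space and on $H$, the squared Wasserstein distance $W_2^2(\mu,\nu)$ is the infimum of $\E\|Z-Z'\|^2$ over all couplings $(Z,Z')$ of $\mu$ and $\nu$. The initialization error is
\[
\delta_n\coloneqq W_2\bigl(\PP_{X^n_T},\mathcal N(0,Q_n)\bigr).
\]

\begin{theorem}[Wasserstein bound on path space]\label{thm:main}
Let $\E\|X_0\|^2<\infty$, $n\in\mathbb N\cup\{\infty\}$ and $t_0\in[0,T]$. Let $\tilde f^n\colon[0,t_0]\times H_n\to H_n$ be continuous and, for each $s\le t_0$, $L^n_s$-Lipschitz in its second variable on $[0,s]\times H_n$. Suppose that
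\begin{equation}\label{eq:loss}
\E\int_0^{t_0}\bigl\|f^n(s,X^n_{T-s})-\tilde f^n(s,X^n_{T-s})\bigr\|^2\dd s\le\varepsilon .
\end{equation}
Then, with $K\coloneqq\sup_{s\le t_0}\bigl(\frac12\alpha_{T-s}+L^n_s\bigr)$,
\begin{equation}\label{eq:bound}
W_2\bigl(\PP_{Y^n},\PP_{\widetilde Y^n}\bigr)\le e^{Kt_0}\bigl(\sqrt{t_0\varepsilon}+\delta_n\bigr).
\end{equation}
In particular, with $\xi\coloneqq\sup_{s\le t_0}\bigl(\frac14\alpha_{T-s}^2+(L^n_s)^2\bigr)$,
\begin{equation}\label{eq:original}
W_2^2\bigl(\PP_{Y^n},\PP_{\widetilde Y^n}\bigr)
\le6\,e^{2\xi t_0^2}\bigl(t_0\varepsilon+\delta_n^2\bigr)
\le12\bigl(t_0\varepsilon\,e^{4\xi t_0^2}+e^{3\xi t_0^2}\delta_n^2\bigr).
\end{equation}
\end{theorem}

The last expression in \eqref{eq:original} is the bound of \cite[Theorem~3.6]{HMRSY}, which assumes in addition that $n<\infty$, $t_0<T$, $Q$ is injective and $X_0^n$ has a Lebesgue density.

\begin{proof}
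After replacing $(H,Q,X_0)$ by $(H_n,Q_n,P^nX_0)$, we may drop the index $n$.

1. Let $\pi(\mathrm dx,\mathrm dy)=\PP_{X_T}(\mathrm dx)\,\pi_x(\mathrm dy)$ be any coupling of $\PP_{X_T}$ and $\mathcal N(0,Q)$. Given $(X_0,W^Q)$, draw $\widetilde Y_0$ from $\pi_{X_T}$. Then $(X_T,\widetilde Y_0)$ has law $\pi$, and it is independent of $\hat N$ because $X_T$ is. For each outcome, Picard iteration gives a unique continuous solution of
\begin{equation}\label{eq:coupled}
\widetilde Y_t=\widetilde Y_0+\int_0^t\Bigl(\frac12\alpha_{T-s}\widetilde Y_s+\tilde f(s,\widetilde Y_s)\Bigr)\dd s+\hat N_t,\qquad t\in[0,t_0],
\end{equation}
as a measurable function of the initial value and the noise path. These two inputs have the same joint law as in \eqref{eq:learned}, so $\widetilde Y$ has the law of the sampler.

2. Let $D\coloneqq\int_0^{t_0}\|f(s,Y_s)-\tilde f(s,Y_s)\|\dd s$. By the Cauchy--Schwarz inequality, $\E D^2\le t_0\varepsilon$. When we subtract \eqref{eq:coupled} from \eqref{eq:reverse}, the noise cancels and
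\[
\|Y_t-\widetilde Y_t\|\le D+\|X_T-\widetilde Y_0\|+K\int_0^t\|Y_s-\widetilde Y_s\|\dd s .
\]
Gronwall's inequality, applied to each continuous path, yields
\[
\sup_{t\le t_0}\|Y_t-\widetilde Y_t\|\le e^{Kt_0}\bigl(D+\|X_T-\widetilde Y_0\|\bigr).
\]
Taking $L^2$-norms and the infimum over $\pi$ proves \eqref{eq:bound}. For \eqref{eq:original}, square \eqref{eq:bound} and use $(x+y)^2\le2(x^2+y^2)$, $2Kt_0\le1+K^2t_0^2\le1+2\xi t_0^2$ and $2e<6$.
\end{proof}

\subsection{Multilevel Approximation}

The main theorem is now proved. As an application, we reuse a score learned at level $n$ on finer levels. Fix $t_0<T$, let $\mathcal L\coloneqq L^2([0,t_0]\times\Omega;H)$, and set
\[
F^n_t\coloneqq f^n(t,Y^n_t),\qquad
\varepsilon_n\coloneqq\|F^n-\tilde f^n(\cdot,Y^n_\cdot)\|_{\mathcal L}^2,\qquad
\tilde\varepsilon_n\coloneqq\|F^\infty-F^n\|_{\mathcal L}^2 .
\]
The error estimate of \cite[Theorem~3.8]{HMRSY} assumes that $F^n$ converges and has $4\tilde\varepsilon_n+2\varepsilon_n$ in place of $\tilde\varepsilon_n+\varepsilon_n$ below. That convergence is automatic, as observed in \cite{PMRW} for a constant schedule.

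\begin{corollary}[Transfer to finer levels]\label{cor:multi}
Let $\E\|X_0\|^2<\infty$. Then $\tilde\varepsilon_n$ decreases to $0$ as $n\to\infty$. If $\tilde f^n$ is as in Theorem~\ref{thm:main} and $\tilde f^m(t,x)\coloneqq\tilde f^n(t,P^nx)$ for $n\le m\le\infty$, then
\[
W_2\bigl(\PP_{Y^m},\PP_{\widetilde Y^m}\bigr)\le e^{Kt_0}\Bigl(\sqrt{t_0(\tilde\varepsilon_n+\varepsilon_n)}+\delta_m\Bigr),
\]
with the constant $K$ of level $n$.
\end{corollary}

\begin{proof}
Let $\mathcal L_n\subset\mathcal L$ be the closed subspace of processes $g(t,Y^n_t)$ with $g$ Borel and $H_n$-valued. By \eqref{eq:score} at level $n$, $F^n$ is the orthogonal projection of $U_{T-\cdot}\in\mathcal L$ onto $\mathcal L_n$. These subspaces increase. Their union over finite $n$ is dense in $\mathcal L_\infty$, since $P^ng(t,Y^n_t)\to g(t,Y_t)$ in $\mathcal L$ for bounded continuous $g$. Hence $\tilde\varepsilon_n\downarrow0$.

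The process $\tilde f^m(t,Y^m_t)=\tilde f^n(t,Y^n_t)$ lies in $\mathcal L_n$ because $\tilde f^n$ has linear growth. By Pythagoras' theorem, the left side of \eqref{eq:loss} at level $m$ equals $\|F^m-F^n\|_{\mathcal L}^2+\varepsilon_n\le\tilde\varepsilon_n+\varepsilon_n$. Since $\tilde f^m$ has the Lipschitz constants of $\tilde f^n$, Theorem~\ref{thm:main} gives the claim.
\end{proof}

The term $\delta_m$ is reduced by adding more noise, not by refining the level. Indeed, $\mathcal N(0,Q)$ is invariant for \eqref{eq:forward}, and running \eqref{eq:solution} from two initial values with the same $B$ gives $\delta_m\le a_T^{-1}W_2(\PP_{X_0},\mathcal N(0,Q))$.

\section{Discussion and Future Work}\label{sec:discussion}

The exact reverse SDE is never solved in our proof. Equation \eqref{eq:reverse} is a rearrangement of the forward equation, and only the law of its noise has to be identified. This is why no regularity of the true score enters. In particular, we neither use nor reprove the local Lipschitz continuity of $f^n$ and the uniqueness in law established in the auxiliary result \cite[Theorem~3.4]{HMRSY}.

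The method does depend on the linearity of the forward equation, which makes $(G^r,B_r)$ Gaussian and turns a vanishing covariance into the independence \eqref{eq:indep}. It therefore does not replace the general reversal theorems for nonlinear diffusions. Lemma~\ref{lem:interp} involves no Gaussian assumption, and it would be interesting to find other noising processes for which an analogue of \eqref{eq:indep} holds.

\end{document}
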